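# Feature Counts for Exact Online Fitted Reinforcement Learning with a Fixed Encoder

Claude

*Autonomous unpublished manuscript*

**Abstract**

Online fitted Q-learning passes each transition through a fixed encoder with $k$ features. We ask how large $k$ must be for the encoded one-step data to determine $Q^*$ in the worst case. We assume that $Q^*$ is exactly representable with $d$ features, and that a fixed exploration policy induces an irreducible finite chain and takes each action with probability at least $\varepsilon$. For fixed $\varepsilon$ and discount $\gamma$, the answer is $\Theta(d^r)$, where $r$ is the least *odd* integer with $\gamma^{r+1}\le\varepsilon$. If $d\ge3$ and the encoder is a universal function of the $d$ features, smooth on some open set, the answer is exactly $\binom{d+r-1}{r}$.

## 1 INTRODUCTION

Background for this paper can be found in (Gordon, 1995) and (Singh *et al.*, 1995).

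Consider an agent that follows a fixed exploration policy in a discounted Markov decision process. In Gordon's online algorithm, an *encoder* assigns each observed (state, action) pair to one of $k$ features at random. That feature's value is moved toward a Q-learning target, and a *decoder* turns the feature values back into a Q function. The algorithm converges, and in effect solves a smaller MDP whose costs and transitions are averages of the true ones.

The limit need not be the optimal function $Q^*$, even when the decoder can represent $Q^*$ exactly. We would like to remove this bias, perhaps with a better encoder, negative weights, or a different update. Any such repair requires that the averages still determine $Q^*$. We will find how many averages this takes.

Suppose that $Q^*$ is representable with $d$ features and that every action has exploration probability at least $\varepsilon$. Throughout, $\gamma\in(0,1)$ and $\varepsilon\in(0,1/2]$ are fixed, and

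$$r=\text{the least odd positive integer with }\gamma^{r+1}\le\varepsilon .$$

In the worst case, a fixed encoder of single transitions needs on the order of $d^r$ features, and that many are enough. The exponent therefore moves in jumps of two. For $\varepsilon=1/2$, the count is linear in $d$ up to $\gamma=2^{-1/2}$, cubic from there to $2^{-1/4}$, and quintic from there to $2^{-1/6}$. For smooth encoding rules that work with every decoder we find the exact count: at $\varepsilon=1/2$, $\gamma=0.9$ and $d=20$ it is $657{,}800$.

## 2 SUFFICIENT ENCODERS

This section defines the information that an encoder keeps, states the three results, and proves the upper bound. We write $\|\cdot\|$ for the max norm.

Let $\Sigma$ be the probability simplex in $\mathbb R^d$. A *decoder* consists of finite sets of states and actions and a row $\phi_{xa}\in\Sigma$ for each pair. It represents the functions $Q_\theta(x,a)=\theta\cdot\phi_{xa}$, for $\theta\in\mathbb R^d$.

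A *problem* for this decoder is an MDP together with an exploration policy $\pi$. The MDP has transition probabilities $p_{xay}$ and random costs in $[-1,1]$, whose law may depend on $(x,a,y)$. We require that $\pi(a\mid x)\ge\varepsilon$, that the chain under $\pi$ is irreducible, and that $Q^*=Q_{\theta^*}$ for some $\theta^*$. Let $\mu$ be the stationary law of $(x,a)$, and let $E$ average over a stationary transition $(x,a,c,y)$.

An *encoder* assigns an arbitrary vector $z_{xa}\in\mathbb R^k$ to each pair. The *encoded model* of a problem consists of $\mu$ and the vector measure

$$\nu(S)=E\big[z_{xa}\,\mathbf 1\{(c,y)\in S\}\big].$$

In Gordon's algorithm, $z_{xaf}$ is the probability of drawing feature $f$. Then $\nu$ is the joint law of $(f,c,y)$, which is everything that the update reads. We call an encoder *sufficient* for a decoder if any two problems with the same encoded model have the same $Q^*$.

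**(A)** *Draw $r$ indices independently from $\phi_{xa}$, and use their multiset as the feature. This encoder has $k=\binom{d+r-1}{r}$ and is sufficient for every decoder. An online algorithm that uses it, and stores $k+O(d)$ numbers, converges to $Q^*$ with probability 1 on every problem.*

**(B)** *Let $d\ge3$, and let $\zeta:\Sigma\to\mathbb R^k$ be infinitely differentiable on some nonempty relatively open subset of $\Sigma$. If $z_{xa}=\zeta(\phi_{xa})$ is sufficient for every two-action decoder with $d$ features, then $k\ge\binom{d+r-1}{r}$.*

**(C)** *There are $C_0,C_1>0$, depending only on $\gamma$ and $\varepsilon$, such that for all large $d$ some two-action decoder with $d$ features has the following property. For every encoder with $k<C_0d^r$, there are two problems with the same transition probabilities, exploration policy and encoded model whose optimal Q functions are at least $C_1$ apart in max norm.*

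The smoothness condition in (B) holds for polynomials, radial basis functions, tile codings and ReLU networks. In (C) the encoder is unrestricted and may be designed for the decoder.

To see what (C) excludes, take any update of a parameter vector $w$, of any length, that has the form

$$w\leftarrow w+\alpha\Big(H_0(w,x,a,y)+\sum_f z_{xaf}\,H_f(w,c,y)\Big).$$

Its expectation at every $w$ is the same in the two problems. So an algorithm whose limit is determined by its expected update errs by at least $C_1/2$ on one of them. Gordon's update, averaged over the drawn feature, has this form whatever its decode stage. With $z=\phi$, so do linear Q-learning and its gradient-corrected and target-network variants.

We now prove (A). Let $z_{xaf}$ be the probability of the multiset $f$, and write $\Delta^f=\prod_{i\in f}\Delta_i$. The multinomial theorem gives $Q_\Delta(x,a)^r=\sum_f\Delta^fz_{xaf}$. Define

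$$F(\theta)=E\Big[z_{xa}\big(Q_\theta(x,a)-c-\gamma\min_bQ_\theta(y,b)\big)\Big].$$

This function is Lipschitz, vanishes at $\theta^*$, and is determined by the encoded model.

For a function $u$ on pairs, put $\bar u(x,a)=\gamma\sum_yp_{xay}\max_b|u(y,b)|$. Since $r+1$ is even, Jensen's inequality, stationarity and the bound on $\pi$ give

$$E\,\bar u^{r+1}\le\gamma^{r+1}E\max_bu(y,b)^{r+1}\le\frac{\gamma^{r+1}}{\varepsilon}E\,u^{r+1}\le E\,u^{r+1}.$$

Young's inequality says that $|u|^r\bar u\le(ru^{r+1}+\bar u^{r+1})/(r+1)$. If $u\ne0$, it is strict at a pair maximizing $|u|$, because $\bar u\le\gamma|u|$ there. Hence $E[u^{r+1}-|u|^r\bar u]>0$. By compactness and homogeneity, this expectation is at least $\kappa\|u\|^{r+1}$, where $\kappa>0$ depends on the problem.

Take $u=Q_\theta-Q^*$, and let $\Delta$ be the shortest vector with $Q_\Delta=u$, so that $\|\Delta\|=O(\|u\|)$. The Q-learning backup operator $T$ satisfies $|TQ_\theta-Q^*|\le\bar u$. Therefore

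$$\sum_f\Delta^fF_f(\theta)=E\big[u^r\big(u-(TQ_\theta-Q^*)\big)\big]\ge\kappa\|u\|^{r+1}.$$

It follows that, for a constant $C$ depending on the problem,

$$\|Q_\theta-Q^*\|\le C\|F(\theta)\|.\tag{1}$$

Thus every zero of $F$ represents $Q^*$, and the encoder is sufficient.

The online algorithm searches for a zero. In stage $N$ it runs through the grid $\Theta_N=N^{-1}\mathbb Z^d\cap[-N,N]^d$. It estimates each $F(\theta)$ from the next $N^6|\Theta_N|$ transitions, using one accumulator per feature. It keeps the candidate whose estimate has the smallest norm.

In a finite irreducible chain, from any initial state, an average of $m$ consecutive observations bounded by $O(N)$ has mean squared error $O(N^2/m)$. By Chebyshev's inequality and a union bound, some estimate in stage $N$ is off by more than $1/N$ with probability $O(N^{-2})$. By the Borel–Cantelli lemma, this almost surely happens only finitely often. For large $N$ the grid has a point within $1/N$ of $\theta^*$, so the winner has $\|F(\theta)\|=O(1/N)$. Inequality (1) completes the proof of (A). The search is exhaustive, and we make no claim about its speed.

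## 3 INDISTINGUISHABLE PROBLEMS

We first show how to hide a change in $Q^*$ from an encoder. We then find what an encoder must contain if the change cannot be hidden.

From now on the actions are $0$ and $1$, with $\pi(1)=\varepsilon$ and $\pi(0)=1-\varepsilon$ at every state. Let $q$ and $u$ be representable functions with $\|q\|,\|u\|\le1$, such that action 1 minimizes both $q+u$ and $q-u$ at every state. Suppose that some state $o$ has $p_{xao}\ge\eta>0$ for all pairs. Put

$$g(x,a)=u(x,a)-\gamma\sum_yp_{xay}\,u(y,1).$$

Define two MDPs $M^+$ and $M^-$ with these transitions and with costs in $\{-1,1\}$. Given $(x,a,y)$, the mean cost in $M^\pm$ is

$$\frac\eta4\left(q(x,a)-\gamma q(y,1)\pm\frac{g(x,a)}{p_{xao}}\mathbf 1\{y=o\}\right),$$

which lies in $[-1,1]$. Substitution in the Bellman equation shows that the optimal Q functions are $\frac\eta4(q\pm u)$. The two measures $\nu$ agree where $y\ne o$, and their two atoms at $y=o$ differ by $\pm\frac\eta4E[zg]$. So if $E[zg]=0$, the encoded models are identical while the optimal Q functions are $\eta\|u\|/2$ apart.

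This settles (B) and (C) when $r=1$. Use $d$ states, and give both actions at state $i$ the $i$th unit vector as their row. Let every transition go to $o$ with probability $\eta=1/2$, and otherwise to a uniformly chosen state. Take $q=0$. If $k<d$, the linear map $u\mapsto E[zg]$ vanishes at some representable $u$ of norm 1.

For the rest of the proofs, assume $r\ge3$. Minimality of $r$ gives $\gamma^{r-1}>\varepsilon$. We can therefore fix $\eta\in(0,1)$ so that

$$\lambda=\gamma(1-\eta),\qquad\rho=\varepsilon/\gamma\qquad\text{satisfy}\qquad\rho<\lambda^{r-2}<1 .$$

Note that $\varepsilon(1-\eta)=\rho\lambda$.

We will hold $u$ fixed and vary the transitions. Let $X$ be a possibly infinite set of available states, carrying decoder rows, encoder vectors, and functions $q,u$ as above. Assume that $u(x,0)=0$ everywhere, and abbreviate $u(x,1)$ to $u(x)$. Assume also that $u(o)=0$ and that $u$ takes both signs. Fix a finite set $X_0\subseteq X$ containing $o$ and a state where $u\neq0$.

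A *flow* is a finitely supported array $\omega_{xay}\ge0$ such that, with $\omega_x=\sum_{x',a}\omega_{x'ax}$,

$$\sum_y\omega_{xay}=\pi(a)\,\omega_x,\qquad\omega_{xao}\ge\eta\,\pi(a)\,\omega_x .$$

Flows form a convex cone. Up to scale, a nonzero flow is the stationary law of $(x,a,y)$ for transitions on the finite set $\{x:\omega_x>0\}$. This chain is irreducible, since all its states are recurrent and lead to $o$. For these transitions, $E[zg]$ is a positive multiple of

$$G(\omega)=\sum_{x,a,y}\omega_{xay}\,z_{xa}\big(u(x,a)-\gamma u(y)\big).$$

Say that $u$ *can be hidden* if $G(\omega)=0$ for some flow with $\omega_x>0$ throughout $X_0$. In that case $M^+$ and $M^-$ have the same encoded model and different $Q^*$.

Suppose that $u$ cannot be hidden. The flows that are positive on $X_0$ form a nonempty convex set whose image under $G$ misses the origin. By proper separation in $\mathbb R^k$, there is a $v$ such that $v\cdot G$ is nonnegative on this set and not identically zero. Adding a small multiple of one such flow to an arbitrary flow, and taking a limit, shows that $v\cdot G\ge0$ on all flows. Define

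$$h(x)=v\cdot z_{x1}.$$

The function $h$ is not identically zero. If it were, some $x$ would have $v\cdot z_{x0}\ne0$, and we could pick $y$ with $u(y)$ of the same sign. Send $(o,1)$ to $x$ and $(x,0)$ to $y$, each with probability $1-\eta$, and send all remaining probability to $o$. The stationary flow would have $v\cdot G<0$.

Next, take any sequence of states $x_0,\dots,x_{l+1}$ with $x_0=x_{l+1}=o$. Put mass $(\rho\lambda)^j$ at position $j$, for $0\le j\le l$. From position $j$, let action 1 advance along the sequence with probability $1-\eta$. Send all remaining probability to position 0, which we identify with position $l+1$. Merging positions that hold the same state gives a flow, and $v\cdot G\ge0$ becomes

$$\sum_{j=0}^{l}(\rho\lambda)^j\,h(x_j)\big(u(x_j)-\lambda u(x_{j+1})\big)\ge0.\tag{2}$$

Any function $h$ that satisfies (2) and has $h(o)=0$ obeys two simpler inequalities. The sequence $o,x,o$ gives

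$$h(x)u(x)\ge0.\tag{3}$$

Let $l\ge1$, and suppose that there are states $y_i$ with $u(y_i)=\lambda^iu(y)$ for $0<i<l$. In the sequence $o,x,y_{l-1},\dots,y_1,y,o$, only $x$ and $y$ contribute, so

$$h(x)\big(\lambda^lu(y)-u(x)\big)\le(\rho\lambda)^l\,h(y)u(y).\tag{4}$$

These inequalities explain the odd exponent. By (4), $h$ vanishes faster than $u^{r-2}$ as $u$ approaches zero, and by (3) it changes sign there. The next two sections turn this into a count of features.

## 4 SMOOTH ENCODERS

Here we prove (B) by magnifying $\zeta$ near one point until only polynomials remain. Let $n=d-1\ge2$, and identify the affine hull of $\Sigma$ with $\mathbb R^n$. The representable functions are then the affine functions of the row.

Among the interior points of the open set where $\zeta$ is smooth, choose one at which the span of all derivatives $\partial^\alpha\zeta$, including $\zeta$ itself, has the largest dimension. Make this point the origin, and choose finitely many derivatives that form a basis for the span there. On a small open ball $B$ about the origin they stay independent, so by maximality they stay a basis. Hence their first derivatives, and $\zeta$ itself, are combinations of them with smooth coefficients.

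Suppose that the chosen derivatives of a function $v\cdot\zeta$ vanish at the origin. Along each radius they solve a homogeneous linear differential equation, so they vanish throughout $B$, and so does $v\cdot\zeta$. Thus, if $Z$ is the space of functions $v\cdot\zeta$ restricted to $B$, every nonzero member of $Z$ has a nonzero Taylor term of bounded degree.

By Gaussian elimination, $Z$ has a basis $h_1,\dots,h_{k'}$, with $k'\le k$, whose lowest-degree Taylor terms $P_1,\dots,P_{k'}$ are linearly independent. Each $P_i$ is homogeneous, say of degree $e_i$, and

$$t^{-e_i}h_i(tx)\to P_i(x)\quad\text{as }t\downarrow0,\text{ for every }x\in\mathbb R^n .$$

Let $\mathcal P$ be the span of the $P_i$. It has dimension at most $k$, and it contains the homogeneous parts of each of its members.

Shrink $B$ and rescale so that it is the unit ball and the ball of radius 3 lies in $\Sigma$. Fix $s\ne0$ in $\mathbb R^n$. For small $t>0$, the hyperplane $s\cdot x=t$ contains a point $o\in B$. Since $n\ge2$, it also contains a point $\bar x$ of Euclidean length 2.

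Apply Section 3 with $X=B$, $\phi_{x1}=x$ and $\phi_{x0}=\bar x$. Let $q=\bar x\cdot\phi/4$, so that $q(x,0)=1$ and $|q(x,1)|\le1/2$. Let $u$ be a positive multiple of $s\cdot\phi-t$ with $\|u\|\le1/2$. Since $\zeta$ is sufficient for every two-action decoder, $u$ cannot be hidden. We obtain a nonzero $h^{(t)}\in Z$ satisfying (2).

For $y\in B$, use (2) with $x_j=o+\lambda^{l-j}(y-o)$ for $1\le j\le l$. The result is

$$h^{(t)}(o)\,u(y)\le\rho^l\,h^{(t)}(y)\,u(y).$$

Letting $l\to\infty$, for each sign of $u(y)$, gives $h^{(t)}(o)=0$. As $B$ is convex, (3) and (4) hold for all $x,y\in B$ and all $l\ge1$.

Multiply $h^{(t)}$ by a positive constant so that its coefficient vector in the basis $t^{-e_i}h_i$ has norm 1. Along a subsequence with $t\downarrow0$ these vectors converge, so $h^{(t)}(tx)$ tends pointwise to a nonzero $P\in\mathcal P$. Inequalities (3) and (4) are unchanged by positive scaling of $u$ or $h$. They therefore hold on all of $\mathbb R^n$, with $P$ in place of $h$ and $\ell(x)=s\cdot x-1$ in place of $u$.

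Fix a hyperplane $\ell(x)=\sigma$. Applying (4) with $l=1$ and $\lambda\ell(y)=\sigma\pm1$ bounds $P$ above and below on it. A bounded polynomial is constant, so $P=\psi(\ell)$ for a nonzero polynomial $\psi$ in one variable. Now (3) and (4) give

$$0\le\psi(\lambda^l/2)\le2\rho^l\psi(1)\qquad\text{for all }l\ge1 .$$

Since $\rho<\lambda^{r-2}$, the order of the zero of $\psi$ at 0 exceeds $r-2$. By (3) the order is odd, so it is at least $r$.

As a polynomial in $s\cdot x$, then, $P$ has a root of multiplicity at least $r$ at 1. By Descartes' rule of signs it has at least $r+1$ nonzero coefficients. Taking homogeneous parts, we find that every $s\neq0$ has $(s\cdot x)^j\in\mathcal P$ for at least $r+1$ exponents $j\le\max_ie_i$.

For each $j\le\max_ie_i$, the set $\{s:(s\cdot x)^j\in\mathcal P\}$ is algebraic. Choose $s\ne0$ outside those of these finitely many sets that are proper subsets of $\mathbb R^n$. For each of its $r+1$ exponents, $\mathcal P$ contains the $j$th power of every linear form. These powers span all homogeneous polynomials of degree $j$. The dimension of that space increases with $j$, so

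$$k\ge\sum_{j=0}^r\binom{n+j-1}{j}=\binom{n+r}{r}=\binom{d+r-1}{r}.$$

This proves (B). The encoder in (A) is a polynomial function of the row, so it attains the bound.

## 5 ARBITRARY ENCODERS

An arbitrary encoder has no Taylor expansion, so for (C) we will bound the rank of a matrix instead. There will be one function $h$ for each corner of a cube. We treat separately the case in which most of these functions decay very quickly as $u$ approaches zero and the case in which most do not.

For an integer $L\ge1$, let $t$ be the least odd integer with $t\ge2r\lambda^{-L}$. Since $t\le3r\lambda^{-L}$ and $\rho<\lambda^{r-2}$, we can fix $L$ so that

$$r\rho^Lt^{r-2}\le1/2 .$$

Put $\tau=\lambda/2$ and $\beta=\tau^{16r}$. All these constants depend only on $\gamma$ and $\varepsilon$. Now let $n=d-2$, and let $J$ be the largest integer with $\tau^J\ge n^{-1/4}$. We take $n$ large enough that $n>t$ and $J\ge3$.

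Let $\Xi$ be the set of vectors in $\{0,\pm1\}^n$ with exactly $t$ nonzero entries. The state space $X=X_0\subset\mathbb R^n$ consists of

- the origin $o$;
- the *dense* states $\{\pm1/n\}^n$;
- the *sparse* states $\lambda^i\tau^j\xi/t$, for $\xi\in\Xi$, $0\le i<L$ and $1\le j\le J$.

The decoder rows are

$$\phi_{x0}=(0,\dots,0,1),\qquad\phi_{x1}=\Big(\frac{1+x_1}{2n},\dots,\frac{1+x_n}{2n},\;1-\sum_i\frac{1+x_i}{2n},\;0\Big).$$

This decoder represents $q(x,a)=1-a$. For each $s\in\{\pm1\}^n$ it also represents $u_s(x,a)=a\,(s\cdot x)$. These functions meet the conditions of Section 3, and $\|u_s\|=1$. If some $u_s$ can be hidden, we have the two problems required by (C), with $C_1=\eta/2$. So suppose that none can. We must show that $k\ge C_0d^r$.

For each $s$, Section 3 supplies a nonzero $h$ satisfying (2). Adding (2) for a sequence and for its negative shows that $h(x)-h(-x)$ also satisfies (2).

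This odd function is nonzero. Otherwise $h$ is even, the two inequalities are negatives of each other, and (2) is always an equality. Comparing the sequences $o,x,o$ and $o,x,y,o$ then gives $h(x)=\rho h(y)$ for all $x$ whenever $u_s(y)\ne0$. Taking $x=y$ forces $h(y)=0$, and hence $h\equiv0$.

We thus have odd functions $h_s$, normalized so that $\|h_s\|=1$, that satisfy (3) and (4). They all lie in the span of the $k$ coordinates of $x\mapsto z_{x1}-z_{(-x)1}$. By oddness we may change the signs of $x$ and $y$ in (4), which gives

$$|h_s(x)|\le2\rho^l\,|h_s(y)|\qquad\text{if }u_s(y)\ne0\text{ and }|u_s(x)|\le\lambda^l|u_s(y)|/2.\tag{5}$$

This holds for every $y$ when $l=1$, and for $y=\tau^j\xi/t$ when $l=L$.

Define the nonincreasing sequence

$$m_s(j)=\max\{|h_s(x)|:|u_s(x)|\le\tau^j\}.$$

The case $l=1$ of (5) implies

$$m_s(j+1)\le2|h_s(y)|\qquad\text{if }|u_s(y)|\ge\tau^j.\tag{6}$$

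Call $s$ *steep* if $m_s(J)\le n^{-r}$.

**Suppose first that the set $S$ of steep corners has at least $2^{n-1}$ members.** Every $s$ has a dense state $x_s$ with $h_s(x_s)\ge1/2$. Indeed, if $|h_s|$ does not reach 1 at a dense state, then $m_s(1)=1$, and (6) applies with $j=0$ and $y=s/n$. Oddness lets us choose the sign.

The matrix $A_{ss'}=h_s(x_{s'})$, indexed by $S$, has rank at most $k$ and trace at least $|S|/2$. By Hoeffding's inequality, each dense $x$ has $|s\cdot x|>n^{-1/4}$ for at most $2^{n+1}e^{-\sqrt n/2}$ corners $s$. The corresponding entries of $A$ are at most 1 in absolute value, and all other entries are at most $n^{-r}$. Since $(\operatorname{tr}A)^2\le\operatorname{rank}(A)\sum_{s,s'}A_{ss'}^2$, we get

$$k\ge\frac{1/4}{n^{-2r}+4e^{-\sqrt n/2}}\ge n^r$$

for large $n$.

**Suppose instead that more than half of the corners are not steep.** Such a corner has

$$m_s(J)>n^{-r}>\tau^{4r(J+1)}\ge\beta^{(J-1)/2}.$$

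The $J-1$ ratios $m_s(j+1)/m_s(j)$, for $1\le j<J$, are at most 1 and have product at least $m_s(J)$. So at least half of them are at least $\beta$. By averaging, there is a single $j$ for which at least a quarter of all corners have $m_s(j+1)\ge\beta m_s(j)>0$. Fix this $j$ and call these corners *good*.

Define a matrix on $\{\pm1\}^n\times\Xi$ by

$$K(s,\xi)=\frac{h_s(\tau^j\xi/t)}{m_s(j)}\ \text{ for good }s,\qquad K(s,\xi)=0\ \text{ otherwise}.$$

It has rank at most $k$ and entries in $[-1,1]$. From here on, expectations are over uniform $s$ and $\xi$. If either one is fixed, $\sigma=s\cdot\xi$ is distributed as a sum of $t$ independent signs. For good $s$, let $\psi_s(i)$ be the mean of $K(s,\xi)$ given $s\cdot\xi=i$. This is an odd function of $i$, and (3), (5) and (6) give

$$\psi_s(t)\ge\beta/2,\qquad|\psi_s(i)|\le2\rho^L\psi_s(t)\quad\text{for }i\in I=\{1,3,\dots,r-2\}.\tag{7}$$

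We next build a function that correlates with each $\psi_s$ but with no polynomial of degree below $r$. Lagrange interpolation shows that every odd polynomial $\psi$ of degree at most $r-2$ satisfies

$$\psi(t)=\sum_{i\in I}\kappa_i\psi(i),\qquad\kappa_i=\frac ti\prod_{i'\in I\setminus\{i\}}\frac{t^2-i'^2}{i^2-i'^2},\qquad|\kappa_i|\le t^{r-2}.$$

Let $W$ be the odd function with

$$W(t)=\frac1{2\Pr(\sigma=t)},\qquad W(i)=\frac{-\kappa_i}{2\Pr(\sigma=i)}\quad(i\in I),$$

and with $W=0$ at the other positive values of $\sigma$. For every odd function $\psi$,

$$E[W(\sigma)\psi(\sigma)]=\psi(t)-\sum_{i\in I}\kappa_i\psi(i).$$

Since $W$ is also orthogonal to even functions, it is orthogonal to every polynomial of degree less than $r$. On the other hand, (7) and the choice of $L$ give

$$E[W\psi_s]\ge\psi_s(t)\,(1-r\rho^Lt^{r-2})\ge\beta/4$$

for good $s$. Therefore

$$E\big[K(s,\xi)\,W(s\cdot\xi)\big]\ge\beta/16.\tag{8}$$

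It remains to show that a matrix of low rank cannot have this much correlation. Expand $W_\xi(s)=W(s\cdot\xi)$ in the orthonormal monomials $\prod_{i\in U}s_i$. Only subsets $U$ of the support of $\xi$ occur. The conditional mean of such a monomial given $s\cdot\xi$ is a polynomial in $s\cdot\xi$ of degree at most $|U|$, a multiple of a Krawtchouk polynomial. So only sets with $|U|\ge r$ occur.

Let $Y_1,\dots,Y_{k'}$, with $k'\le k$, be an orthonormal basis for the span of the columns $K(\cdot,\xi)$. Write $\hat Y_i(U)$ for their coefficients in the monomial basis. Each column has mean square at most 1, so two applications of the Cauchy–Schwarz inequality give

$$\langle K(\cdot,\xi),W_\xi\rangle^2\le\sum_i\langle Y_i,W_\xi\rangle^2\le E[W^2]\sum_i\ \sum_{U\subseteq\operatorname{supp}\xi,\ |U|\ge r}\hat Y_i(U)^2 .$$

A fixed $U$ with $|U|\ge r$ lies in the support of $\xi$ with probability at most $(t/n)^r$. Also, $\sum_U\hat Y_i(U)^2=1$. Averaging over $\xi$ and using (8), we obtain

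$$(\beta/16)^2\le k\,E[W^2]\,(t/n)^r .$$

The quantities $\beta$, $t$ and $E[W^2]$ do not depend on $n$. In both cases, then, $k\ge C_0d^r$ for a suitable $C_0>0$, which proves (C). The constant obtained this way is very small; for moderate $d$, (B) is the informative bound.

The construction also says something about nonlinear approximators. Let $Q_w$, for $w\in\mathbb R^k$, be any family of functions on this state space, trained by

$$w\leftarrow w+\alpha\big(c+\gamma\min_bQ_w(y,b)-Q_w(x,a)\big)\,z_{xa}(w).$$

For instance, $z(w)$ might be the gradient of a neural network. Suppose that some $w_0$ represents the function $\frac\eta4(1-a)$, and that $k<C_0d^r$. Apply the proof of (C) to the encoder $z(w_0)$. In the resulting $M^+$, the expected update at $w_0$ is $\frac\eta4E[z(w_0)g]=0$. So $w_0$ is a rest point of the expected update, although $Q_{w_0}$ is at distance $\eta/4$ from $Q^*$. We do not claim that this rest point is stable.

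The lower bounds are worst-case statements. The problem is chosen after the encoder, and some of its states may be visited rarely. They are not memory bounds for algorithms that change their encoder over time or combine several consecutive transitions.

Several earlier results lie close to ours. Linear Q-learning converges under a condition on the exploration policy (Melo *et al.*, 2008), and the version of this condition in (Chen *et al.*, 2022) holds when $\gamma^2<\varepsilon$. This corresponds to $r=1$. The moment inequality in the proof of (A) is a change of measure of the kind used in (Munos, 2007). The coordinates of an encoder are test functions in the sense of (Zanette and Wainwright, 2022), who give guarantees in terms of a chosen test class. Xie and Jiang (2021) learn a realizable $Q^*$ under a coverage condition, using a separate partition for each pair of candidate functions.

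The closest lower bound is that of (Perdomo *et al.*, 2023). For policy evaluation, they show that estimators based on low-order moments of the features fail whenever the LSTD matrix is singular. That corresponds to the encoder $z=\phi$, and the cost perturbation that opens Section 3 follows the same idea. Zanette (2021) proves exponential lower bounds for data sets that query selected pairs and leave others unobserved. To our knowledge, (C) is the first superlinear bound that holds for every choice of test functions when exploration visits every pair.

The counting tools also have earlier sources. The space of lowest-degree Taylor terms is due to (de Boor and Ron, 1990), and the trace bound for nearly diagonal matrices is discussed in (Alon, 2009). The step from an orthogonal function $W$ to a rank bound adapts the symmetrization of (Minsky and Papert, 1969) and the pattern matrix method of (Sherstov, 2011).
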